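# Estimating the coefficients of known factors in large dimensional matrix time series: minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies how accurately the coefficient matrix $A$ can be estimated from $T$ observations of the $p\times q$ series $Y_t=AX_t+RF_tC'+E_t$. Hui, Zhang and Huang (2024) bound the squared error of least squares by $O_p(p/T)$. We show that no estimator improves on this bound if the noise is merely uncorrelated with $X_t$.

We then assume that the known factors, latent factors and noise are independent, that the loadings are bounded, that $X_t$ contains a Gaussian component with column correlation matrix $\Psi$, and that $\log q\le T$. Noise correlations between columns are unrestricted. For noise with independent Gaussian rows and known variance bounds $\sigma_1\ge\dots\ge\sigma_p\ge\sigma_{p+1}=0$, with signals bounded on the same scales and Gaussian autoregressive latent factors, the minimax squared error is of order
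$$\frac1T\sum_{n=1}^p(\sigma_n-\sigma_{n+1})\frac{n}{\kappa_{nT}(\Psi)}$$
for every $\Psi$ and every sequence $\sigma$. Here $\kappa_N(\Psi)$ is an explicit effective number of columns. For arbitrary white noise with bounded variances, the order is $p/\{T\kappa_T(\Psi)\}$.

## 1 Introduction

Many economic and financial data sets arrive as a sequence of matrices, such as returns indexed by stock and by market. Wang et al. (2019) reduced their dimension with a matrix factor model. Following Lam et al. (2011), they let the noise be white in time but arbitrarily correlated within a date. Hui et al. (2024) kept this noise and added known factors, extending the vector model of Chang et al. (2015):
$$Y_t=AX_t+RF_tC'+E_t,\qquad t=1,\dots,T.\tag{1}$$
The $p\times q$ response $Y_t$ and the $m\times q$ matrix $X_t$ are observed, and the $k\times r$ matrix $F_t$ is latent.

Their Theorem 1 gives $\|\widehat A-A\|_F^2=O_p(p/T)$ for least squares. This bound does not improve with $q$, although all $q$ columns share the same $A$. Their simulations do better: multiplied by $(qT)^{1/2}$, all twelve entries in the first block of their Table 1 lie between 2.0 and 2.4. We ask how much the columns can contribute, and whether the rows can help one another.

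Each row of (1) is a panel regression, and the closest earlier work concerns panels. With weakly dependent errors, Bai (2009) obtained the rate $(qT)^{-1/2}$, and Zhu (2019) proved it minimax for independent Gaussian errors. Armstrong et al. (2022) and Chen and Freeman (2026) studied inference with weak factors. These papers allow endogenous latent factors, which we do not, but they exclude the strongly correlated noise allowed in (1).

Under unrestricted cross-sectional dependence, the standard theory gives $T^{-1/2}$ (Driscoll and Kraay, 1998). Bai et al. (2021) analyzed feasible generalized least squares when the covariance can be estimated consistently. Zhang et al. (2024) allowed unknown error correlations with independent regressors. Wiens (2025) identified covariance classes in which independence is least favorable. We know of no published minimax rate for $A$ when only the noise variances are bounded.

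Our results are as follows. The last three lines assume that the three processes in (1) are independent, that the loadings are bounded, that $X_t$ has a Gaussian component with column correlation $\Psi$, and that $\log q\le T$. The last two also assume Gaussian autoregressive latent factors, and rows of $A$ and $R$ bounded on the scale of the noise.

| Noise | Order of the minimax squared error | Theorem |
|---|---|---|
| Only uncorrelated with $X_t$ | at least $p/T$ | 1 |
| White, with bounded variances | $p/\{T\kappa_T(\Psi)\}$ | 4 |
| Independent Gaussian rows, variances at most 1 | $p/\{T\kappa_{pT}(\Psi)\}$ | 2, 3 |
| Independent Gaussian rows, variances at most $\sigma_i$ | $\mathcal R(\Psi,\sigma)$, defined in (3) | 2, 3 |

The main result is the lower bound in the last line. It needs one distribution of known factors that is difficult for row groups of all sizes at once. We build it from nested random covariance matrices.

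Several tools are borrowed. The semidefinite duality is Pietsch factorization (Tropp, 2009), and the associated factorization norm appears in Edmonds et al. (2020). Our choice of scales is a standard device of interpolation theory (Brudnyi and Krugljak, 1991). One upper bound uses the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz and Ben-David (2014, Chapter 13). The other uses worst-case linear weights, as in Armstrong et al. (2022) and Cocci and Plagborg-Møller (2021).

Section 2 defines the rate and Section 3 the estimators. Section 4 states the theorems, Section 5 works out examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

Write $a_i'$ and $r_i'$ for the rows of $A$ and $R$, and put $W_t=RF_tC'+E_t$. We use $|\cdot|$ for Euclidean length, $\|\cdot\|_2$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. A *standard normal* matrix has independent $\mathcal N(0,1)$ entries. Let $\mathcal S$ be the set of $q\times q$ positive semidefinite matrices with diagonal entries at most one. Let $\mathcal D$ be the set of nonnegative diagonal $q\times q$ matrices with trace at most one.

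For $\Psi\succeq0$ and $1\le N\le\infty$, define the *effective number of columns* by
$$\kappa_N(\Psi)^{1/2}=\max\big\{\langle U,\Psi^{1/2}D^{1/2}\rangle:\ D\in\mathcal D,\ \|U\|_2\le1,\ \|U\|_F^2\le N\big\}.\tag{2}$$
For fixed $D$, let $s_j^2$ be the eigenvalues of $D^{1/2}\Psi D^{1/2}$. The maximum over $U$ is then the maximum of $\sum_jw_js_j$ over $0\le w_j\le1$ with $\sum_jw_j^2\le N$.

It follows that $\kappa_N$ is nondecreasing in $\Psi$, and that $\kappa_N$ and $N/\kappa_N$ are both nondecreasing in $N$. In particular $\kappa_N$ is continuous in $N$. For a correlation matrix,
$$1=\kappa_1\le\kappa_N\le\min(q,N),\qquad\kappa_\infty=\kappa_q.$$

Given row scales $\sigma_1\ge\dots\ge\sigma_p\ge\sigma_{p+1}=0$, put
$$\varphi(n)=\frac n{\kappa_{nT}(\Psi)},\qquad\mathcal R(\Psi,\sigma)=\frac1T\sum_{n=1}^p(\sigma_n-\sigma_{n+1})\varphi(n).\tag{3}$$

**Interpretation:** A group of $n$ rows supplies $nT$ noise vectors, from which about $nT$ directions of strong noise can be learned. The constraint $\|U\|_F^2\le nT$ reflects this limit. At unit scale, the group incurs squared error $\varphi(n)/T$. Formula (3) adds these errors over the level sets of $\sigma$.

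**Remark 1:** If $q=1$, or if all entries of $\Psi$ equal one, then $\kappa_N=1$ and $\mathcal R=\sum_i\sigma_i/T$. For $\sigma_i=1$ this is the rate of Hui et al. (2024).

## 3 Estimation

The first estimator is for noise with independent rows. It uses the scales $\sigma_i$ and a constant $K$ such that $|a_i|^2\le K\sigma_i$. Rows with $\sigma_i=0$ are estimated by zero. Divide the others into groups
$$\mathcal I_g=\{i:2^{-g-1}\sigma_1<\sigma_i\le2^{-g}\sigma_1\},\qquad g=0,1,\dots.$$
Consider a group of size $n\ge1$, and let $D$ attain (2) for $N=nT$. Put $T_0=\lfloor T/2\rfloor$, $\bar X_t=X_tD^{1/2}$ and $y_{it}=\sigma_i^{-1/2}D^{1/2}Y_{t,i\cdot}'$. From the first half of the sample, form
$$\widehat\Omega=I_q+\sum_{t\le T_0}\Big\{\frac{n\bar X_t'\bar X_t}{1+\|\bar X_t\|_F^2}+\sum_{i\in\mathcal I_g}\frac{y_{it}y_{it}'}{1+|y_{it}|^2}\Big\}.$$
On the second half, compute the generalized least squares estimate
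$$\sigma_i^{1/2}\Big(\sum_{t>T_0}\bar X_t\widehat\Omega^{-1}\bar X_t'\Big)^{-1}\sum_{t>T_0}\bar X_t\widehat\Omega^{-1}y_{it}.\tag{4}$$
Its projection on the ball of radius $(K\sigma_i)^{1/2}$ is row $i$ of $\check A$. For the examples in Section 5 one may take $D=I_q/q$, so that $\Psi$ need not be known.

The second estimator is for arbitrary white noise. For a matrix $Z$ with $q$ columns, semidefinite duality gives
$$\nu(Z)^2:=\max_{\Sigma\in\mathcal S}\operatorname{tr}(Z\Sigma Z')=\min\{\operatorname{tr}\Delta:\ \Delta\text{ diagonal},\ \Delta\succeq Z'Z\}.\tag{5}$$
Choose $m\times q$ matrices $Z_1,\dots,Z_T$ whose vertical stack $Z$ minimizes $\nu(Z)$ subject to $\sum_tZ_tX_t'=I_m$. Set $\widetilde A=\sum_tY_tZ_t'$. This is a semidefinite program with no tuning parameter. Either estimator is set to zero when it is undefined.

## 4 Theoretical Properties

The numbers $m,k,r$ and $K\ge2$ are fixed, and $T\ge3$. Positive constants $c$ depend only on $m,k,r,K$ and may change from line to line. Fix a correlation matrix $\Psi$ and write $f_t=\operatorname{vec}(F_t)$.

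**Condition 1.** $X_t=G_t\Psi^{1/2}+V_t$, where the $G_t$ are independent and standard normal. The process $\{V_t\}$ is independent of $\{G_t\}$, and its entries have second moments at most $K$.

**Condition 2.** The processes $\{(G_t,V_t)\}$, $\{F_t\}$ and $\{E_t\}$ are independent. The vector $(f_1',\dots,f_T')'$ has mean zero and covariance at most $KI$. The rows of $C$ have squared length at most $K$.

**Condition 3.** The rows of $E_t$ are independent over $i$ and $t$, and row $i$ is $\mathcal N(0,\sigma_i\Sigma_i)$ with $\Sigma_i\in\mathcal S$ unknown. Both $|a_i|^2$ and $|r_i|^2$ are at most $K\sigma_i$. The process $f_t$ is a stationary VAR(1) with $\mathcal N(0,I)$ innovations and a transition matrix of spectral norm at most $1-K^{-1/2}$.

**Condition 4.** $\operatorname{vec}(E_t)$ is white noise whose entries have variances at most one, and $\|R\|_F^2\le Kp$.

Conditions 3 and 4 are alternatives. Both allow strong, weak or absent latent factors. Condition 1 covers every Gaussian design with bounded second moments whose $mT$ rows have joint covariance at least $I_{mT}\otimes\Psi$. Up to scale, this includes the simulation design of Hui et al. (2024).

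It is enough that Condition 3 hold after multiplying $Y_t$ on the left by a known orthogonal matrix. The $\sigma_i$ can therefore also be the eigenvalues of a row covariance matrix.

We begin with an example showing why uncorrelatedness is not enough.

**Theorem 1.** *Let $X_t$ ($m\times q$) and $\Xi_t$ ($p\times m$) be standard normal, and independent of one another, over time, and of the latent factors. Put $E_t=m^{-1/2}\Xi_tX_t$. Then the $E_t$ are iid, $\mathbb E(E_t\mid X_t,F_t)=0$ and $\operatorname{Var}\{\operatorname{vec}(E_t)\}=I_{pq}$. Every estimator satisfies*
$$\sup_A\mathbb P\big(\|\widehat A-A\|_F^2\ge c\,p/T\big)\ge1/4.$$
*For large $q$, every estimator of $S_1=AX_1+RF_1C'$ satisfies*
$$\sup_A\mathbb P\big\{(pq)^{-1/2}\|\widehat S_1-S_1\|_2\ge c\,T^{-1/2}\big\}\ge1/4.$$

This noise represents coefficients that fluctuate from date to date, and it meets the noise assumptions of Hui et al. (2024). Their Theorem 1 is therefore sharp under their assumptions. So is the term $T^{-1/2}$ in their Theorem 4 for strong factors.

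**Theorem 2.** *Suppose $\log q\le T$. For every correlation matrix $\Psi$, every $\sigma$ and every estimator,*
$$\sup\mathbb P\big\{\|\widehat A-A\|_F^2\ge c\,\mathcal R(\Psi,\sigma)\big\}\ge1/4,$$
*where the supremum is over Conditions 1–3. The bound persists if the law of the latent term is fixed, the latent term is observed, and the rows of all $X_t$ are required to be iid $\mathcal N(0,\Psi_*)$ for an unknown $\Psi_*\succeq\Psi$ with diagonal entries at most two.*

**Theorem 3.** *Under Conditions 1–3, for every $x>0$,*
$$\mathbb P\big\{\|\check A-A\|_F^2>x\,\mathcal R(\Psi,\sigma)\big\}\le c(x^{-1/2}+T^{-1}).$$

Theorems 2 and 3 identify the minimax rate without logarithmic loss. Apart from $\log q\le T$, they place no restriction on $p$, $q$ and $T$.

**Remark 2:** Over Conditions 1–3, the worst-case squared error of least squares is at least of order $\sum_i\sigma_i/T$, for every $\Psi$. When $\sigma_i=1$, it therefore loses a factor of at least order $\kappa_{pT}(\Psi)$, which can be as large as $q$.

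**Remark 3:** If $\Psi_*$ in Theorem 2 is known, squared error $O_p\{\sum_i\sigma_i/(T\kappa_\infty(\Psi))\}$ is attainable, even with unknown noise covariances. Any excess of $\mathcal R$ over this quantity is the cost of not knowing the distribution of the observed factors. Brown (1990) gave an earlier example in which the distribution of an ancillary design matters.

**Theorem 4.** *Under Conditions 1, 2 and 4, for every $x>0$,*
$$\mathbb P\Big\{\|\widetilde A-A\|_F^2>\frac{x\,p}{T\kappa_T(\Psi)}\Big\}\le c(x^{-1/2}+T^{-1}).$$
*If $\log q\le T$, then for every estimator some law satisfying these conditions gives $\|\widehat A-A\|_F^2\ge c\,p/\{T\kappa_T(\Psi)\}$ with probability at least $1/4$.*

Thus $\widetilde A$ is rate optimal for all $\Psi$ simultaneously. In this class, the order $p/T$ can be improved exactly when $\kappa_T(\Psi)\to\infty$.

## 5 Examples

**Columns with their own variation.** Suppose $\lambda_{\min}(\Psi)$ is bounded away from zero. Taking $D=I_q/q$ and $w_j=\min\{1,(N/q)^{1/2}\}$ shows that $\kappa_N\asymp\min(q,N)$. Hence $\varphi(n)\asymp n/q+1/T$ and
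$$\mathcal R\asymp\frac{\sum_i\sigma_i}{qT}+\frac{\sigma_1}{T^2}.$$
The first term is the order seen in the simulations of Hui et al. (2024). The second is paid once, however many rows there are. This $D$ attains (2) up to a constant, which is all that the proof of Theorem 3 needs.

**Smoothly varying columns.** Let $\Psi$ be circulant, with ordered eigenvalues of order $qj^{-\alpha}$. In terms of $Z=UD^{1/2}$, with columns $z_j$, the constraints in (2) read $Z'Z\preceq D$ and $\sum_j|z_j|^2/D_{jj}\le N$. They are jointly convex in $(Z,D)$. Averaging over cyclic shifts therefore shows that $D=I_q/q$ is optimal, so that $s_j\asymp j^{-\alpha/2}$ and
$$\sum_{j\le N}s_j\le\kappa_N^{1/2}\le\sum_{j\le N}s_j+\Big(N\sum_{j>N}s_j^2\Big)^{1/2}.$$
If $\alpha>2$, then $\kappa_N\asymp1$ and additional columns do not improve the rate. If $1<\alpha<2$, then $\kappa_N\asymp\min(q,N)^{2-\alpha}$ and
$$\mathcal R\asymp\frac{\sum_i\sigma_i}{Tq^{2-\alpha}}+\frac{\sum_ii^{\alpha-2}\sigma_i}{T^{3-\alpha}}.$$

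Take $1<\alpha<2$ and $q\ge pT$. For $\sigma_i=1$, the squared error per row has order $T^{-1}(pT)^{\alpha-2}$. It decreases with $p$, although the rows share neither coefficients nor noise covariances.

For $\sigma_i=i^{1-\alpha}$ and $p\ge2$, we get $\mathcal R\asymp T^{\alpha-3}\log p$, whereas $\max_n\sigma_n\varphi(n)/T\asymp T^{\alpha-3}$. A lower bound that used only one level set of $\sigma$ would miss the logarithm.

## 6 Conclusion

We have shown that the coefficient bound of Hui et al. (2024) is sharp when the noise is only uncorrelated with the known factors. Under the independence and distributional assumptions of Section 4, we have determined how far it can be improved.

The constants are not sharp, the lower bounds in Theorems 2 and 4 need $\log q\le T$, and $\check A$ uses the row scales. Theorem 2 lets different rows have different column covariances, so it does not settle the smaller class of exactly separable noise. We have not studied the loading spaces.

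## Appendix: Proofs

### A.1 Lower bounds

**Lemma 1.** *Let $\Psi\succeq0$, $1\le N\le\infty$ and $\kappa=\kappa_N(\Psi)$. Then $\Psi=M'M+\Psi^\circ$, where $\Psi^\circ\succeq0$ has diagonal entries at most $4\kappa/N$. Moreover $M=LB$ for $q\times q$ matrices with $\|L\|_F^2\le4\kappa$ and $B'B\in\mathcal S$.*

*Proof.* Assume $\Psi\ne0$. Let $\mathcal K_1$ consist of the $q\times q$ products $LB$ with $\|L\|_F\le1$ and $B'B\in\mathcal S$. Concatenating factorizations, scaled by square roots of convex weights, shows that $\mathcal K_1$ is convex. Polar decomposition of $B$ reduces the inner dimension to $q$, so it is compact. Let $\mathcal K_2$ consist of the matrices whose columns have length at most $N^{-1/2}$.

The support function of $\mathcal K_1+\mathcal K_2$ at $Z$ is $\nu(Z)+N^{-1/2}s$, where $s=\sum_j|z_j|$. Suppose it equals one. Take $\Delta$ from (5) and put
$$D=\Delta+N^{-1}s\operatorname{diag}(|z_1|,\dots,|z_q|).$$
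Then $\operatorname{tr}D=\nu(Z)^2+s^2/N\le1$, and $Z=UD^{1/2}$ with $\|U\|_2\le1$ and $\|U\|_F^2\le N$. Hence $\langle Z,\Psi^{1/2}\rangle\le\kappa^{1/2}$. By separation,
$$\Psi^{1/2}=L_1B_1+\theta B_2,\qquad\|L_1\|_F^2\le\kappa,\quad\theta^2=\kappa/N,\quad B_1'B_1,\ B_2'B_2\in\mathcal S.$$
This finishes the case $N=\infty$.

Otherwise, let $\Pi$ project on the left singular vectors of $L_1$ with singular values above $\theta$. Its rank is at most $N$. The columns of $(I-\Pi)\Psi^{1/2}$ have length at most $2\theta$. Take $\Psi^\circ=\Psi^{1/2}(I-\Pi)\Psi^{1/2}$ and
$$M=\Pi\Psi^{1/2}=\sqrt2\,(\Pi L_1,\ \theta\Pi)\cdot\frac1{\sqrt2}\begin{pmatrix}B_1\\B_2\end{pmatrix},$$
and reduce the inner dimension to $q$. ∎

**Lemma 2.** *Let $O^\circ$ ($s_0\times q$) and $\Gamma$ ($d\times q$) have jointly iid $\mathcal N(0,P)$ rows. Let $\Xi$ be an independent standard normal $s\times d$ matrix, where $s>s_0$ and $d\ge2s+6$. For $0<\epsilon\le1$ and a fixed $(s-s_0)\times s_0$ matrix $\Lambda$, put*
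$$\mathcal H=\begin{pmatrix}O^\circ\\0\end{pmatrix}+\epsilon d^{-1/2}\Xi\Gamma,\qquad\Theta=\begin{pmatrix}0&0\\\Lambda&0\end{pmatrix}.$$
*The total variation distance between the laws of $\mathcal H$ and $(I+\Theta)\mathcal H$ is at most $2\epsilon^{-2}d^{1/2}\|\Lambda\|_F$.*

*Proof.* Put $W=\Xi\Xi'$ and $Q=W+d\epsilon^{-2}\operatorname{diag}(I_{s_0},0)$. Given $\Xi$, the vector $\operatorname{vec}(\mathcal H)$ is centered normal with covariance $P\otimes(\epsilon^2Q/d)$. For $(I+\Theta)\mathcal H$, the matrix $Q$ is replaced by $\phi_1(Q)$, where $\phi_x(Q)=(I+x\Theta)Q(I+x\Theta)'$. It suffices to compare the laws of $Q$ and $\phi_1(Q)$.

The density $h$ of $Q$ is proportional to
$$(\det W)^{(d-s-1)/2}e^{-\operatorname{tr}W/2}\,1\{W\succ0\}.$$
It is continuously differentiable on all symmetric matrices, because the exponent exceeds one. Since $\Theta^2=0$, the maps $\phi_x$ form a group, and they preserve Lebesgue measure. The distance is therefore at most $\frac12\mathbb E|\dot\ell|$, where
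$$\dot\ell=\frac{\partial}{\partial x}\log h(\phi_xQ)\Big|_{x=0}=d(d-s-1)\epsilon^{-2}\operatorname{tr}(\Theta W^{-1})-\operatorname{tr}(\Theta W).$$
Here we used $\operatorname{tr}\Theta=0$ and $\Theta\operatorname{diag}(I_{s_0},0)=\Theta$.

The law of $W$ is invariant under sign changes of coordinates. Hence the entries below the diagonal of $W$ are orthogonal in $L^2$, and so are those of $W^{-1}$. Their second moments are $d$ and $\{(d-s)(d-s-1)(d-s-3)\}^{-1}$, respectively (von Rosen, 1988). Since $d-s-3\ge d/2$, we get $\mathbb E|\dot\ell|\le(\sqrt2\epsilon^{-2}+1)d^{1/2}\|\Lambda\|_F$. ∎

The next lemma is a form of Assouad's lemma (Tsybakov, 2009).

**Lemma 3.** *For $\omega\in\{0,1\}^p$, let the data have law $\mathbb P_\omega$ and let $A$ have first column $(\omega_ib_i)_{i\le p}$. Suppose that changing one coordinate of $\omega$ changes the law by at most $1/10$ in total variation. If $\omega$ is uniform, every estimator has $\|\widehat A-A\|_F^2\ge\sum_ib_i^2/20$ with probability at least $5/16$.*

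*Proof.* Round the first column of $\widehat A$ to obtain $\widehat\omega$. Put $\ell=\sum_ib_i^21\{\widehat\omega_i\ne\omega_i\}$, so that $\|\widehat A-A\|_F^2\ge\ell/4$. Each coordinate is wrong with probability at least $9/20$. Since $\ell\le\sum_ib_i^2$, the probability that $\ell\ge\sum_ib_i^2/5$ is at least $(9/20-1/5)/(4/5)=5/16$. ∎

**Proof of Theorem 1.** The moment statements follow by conditioning on $X_t$. The data are a function of $X_t$, the latent terms and the matrices $A+m^{-1/2}\Xi_t$. Reveal all of these. Changing one entry of $A$ by $b$ changes their law by at most $b(mT)^{1/2}/2$. Lemma 3 with $b_i=(mT)^{-1/2}/5$ gives the first claim, with probability $5/16$.

For the second claim, use the estimator $\widehat A=(\widehat S_1-RF_1C')X_1^+$, where $+$ denotes the pseudoinverse. For large $q$, the smallest singular value of $X_1$ exceeds $q^{1/2}/2$ with probability at least $15/16$. On that event, $\|\widehat A-A\|_F\le2(m/q)^{1/2}\|\widehat S_1-S_1\|_2$. ∎

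**Proof of Theorem 2.** The latent term is independent of everything constructed below, so we reveal it and subtract it.

*Step 1: scales.* Regard $\varphi(n)$ as a function of real $n\ge1$. Put $n_1=1$ and $\lambda_u=\kappa_{n_uT}$. Let $n_{u+1}$ be the least $n$ such that
$$\kappa_{nT}\ge64\lambda_u\quad\text{and}\quad\varphi(n)\ge64\varphi(n_u).$$
Then $n_{u+1}\ge4096n_u$. By continuity, one of the two inequalities is an equality at $n_{u+1}$.

Since $\kappa$ is bounded, the sequence stops at some $n_J$. Since $\varphi$ is unbounded, $\kappa_\infty<64\lambda_J$. Put $n_0=0$, $n_{J+1}=\infty$ and $\lambda_{J+1}=64\lambda_J$. Assign row $i$ to the level $u=u(i)$ with $n_{u-1}<i\le n_u$, and let $I_u$ be the set of rows at level $u$.

For every integer $n\le p$,
$$\varphi(n)\le128\sum_{i\le n}1/\lambda_{u(i)}.$$
To see this, let $n_u\le n<n_{u+1}$. If $\lambda_{u+1}=64\lambda_u$, the sum is at least $n/\lambda_{u+1}\ge\varphi(n)/64$. Otherwise $\varphi(n)\le64\varphi(n_u)$, and the sum is at least $\lfloor n_u\rfloor/\lambda_u\ge\varphi(n_u)/2$. Summation by parts now gives
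$$T\mathcal R\le128\sum_i\sigma_i/\lambda_{u(i)}.\tag{6}$$

*Step 2: components of $\Psi$.* Apply Lemma 1 with $N=n_1T,\dots,n_JT,\infty$ in turn, each time to the preceding remainder. Every remainder is at most $\Psi$. We obtain
$$\Psi=\sum_{v=0}^JM_v'M_v,\qquad M_v=L_vB_v,\qquad\|L_v\|_F^2\le4\lambda_{v+1},\qquad B_v'B_v\in\mathcal S.$$
For $v\ge1$, the columns of $M_v$ have length at most $\theta_v=2\{\lambda_v/(n_vT)\}^{1/2}$. By Step 1,
$$\theta_v\le8^{-(v-u)}\theta_u\quad(v\ge u),\qquad\lambda_{v+1}^{1/2}\le8^{-(u-v-1)}\lambda_u^{1/2}\quad(v<u).\tag{7}$$

*Step 3: the random model.* Put $\epsilon_{vu}=2^{-|v-u|}/4$ and $s_1=mT$. For $u\le J$, put $d_u=\lceil8mn_uT\rceil$ and $s_{u+1}=s_u+d_u$. The growth of $n_u$ gives $s_u\le2mn_uT$. Hence
$$2(s_u+|I_u|T)+6\le d_u\le9mn_uT.\tag{8}$$

Perform the following construction independently for $v=0,\dots,J$. Start with a standard normal $s_{v+1}\times q$ matrix $O_{v,v+1}$. For $u=v,\dots,1$, split $O_{v,u+1}$ into its first $s_u$ rows $O_{vu}^\circ$ and its last $d_u$ rows $\Gamma_{vu}$. With a new standard normal matrix $\Xi_{vu}$, define
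$$\begin{pmatrix}O_{vu}\\(\Upsilon_{vi})_{i\in I_u}\end{pmatrix}=\begin{pmatrix}O_{vu}^\circ\\0\end{pmatrix}+\epsilon_{vu}d_u^{-1/2}\Xi_{vu}\Gamma_{vu}.\tag{9}$$
Each $\Upsilon_{vi}$ is $T\times q$. For rows $i$ at a level $u>v$, instead give $\Upsilon_{vi}$ new independent $\mathcal N(0,\epsilon_{vu}^2)$ entries.

The $mT$ rows of $\sum_vO_{v1}M_v$ are the rows of $X_1,\dots,X_T$, with the first known factor listed first. For $i\in I_u$, the noise in row $i$ at the $T$ dates is
$$\sigma_i^{1/2}\Big(\sum_{v<u}\Upsilon_{vi}B_v+\sum_{v\ge u}\theta_v^{-1}\Upsilon_{vi}M_v\Big).$$
The first column of $A$ has entries $\omega_i\sigma_i^{1/2}\beta_{u(i)}$, where $\beta_u=c_0(T\lambda_u)^{-1/2}$ and $c_0\le1$ is chosen below. The other columns are zero.

*Step 4: the model satisfies the conditions.* Write
$$\widehat P_{vu}=\Gamma_{vu}'\Gamma_{vu}/d_u,\qquad P_{vu}=I_q+\sum_{\ell=u}^v\epsilon_{v\ell}^2\widehat P_{v\ell}.$$
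Condition on the collection $\Gamma$ of all $\Gamma_{vu}$. The first $mT$ rows of $O_{v,v+1}$ and of each $\Xi_{vu}$ do not enter $\Gamma$. Neither do the rows of $\Xi_{vu}$ beyond row $s_u$. Hence all rows of all $X_t$ and $E_t$ are conditionally independent and centered normal. Their covariances are $\Psi_*=\sum_vM_v'P_{v1}M_v\succeq\Psi$ and $\sigma_i\Sigma_i$, where for $i\in I_u$,
$$\Sigma_i=\sum_{v<u}\epsilon_{vu}^2B_v'B_v+\sum_{v\ge u}\epsilon_{vu}^2\theta_v^{-2}M_v'\widehat P_{vu}M_v.$$

Call $\Gamma$ good if, for all $1\le u\le v\le J$ and every column $z$ of $M_v$,
$$z'\widehat P_{vu}z\le4(1+v-u)\,z'P_{v,u+1}z.$$
Given the higher levels, the left side is $z'P_{v,u+1}z$ times a $\chi^2_{d_u}/d_u$ variable. Chernoff's bound gives $\mathbb P(\chi_d^2>4jd)\le e^{-0.8jd}$ for $j\ge1$. Since $d_u\ge8uT$ and $q\le e^T$,
$$\mathbb P(\Gamma\text{ is not good})\le e^T\sum_{u,j\ge1}e^{-6.4ujT}<1/16.$$

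Note that $\sum_{j\ge0}4(1+j)4^{-j}/16=4/9$. For good $\Gamma$, it follows that $z'P_{vu}z\le e^{4/9}|z|^2$ for every column $z$ of $M_v$. The diagonal of $\Psi_*$ is then at most $e^{4/9}<2$. The diagonal of $\Sigma_i$ is at most $1/48+(4/9)e^{4/9}<1$. Thus every good $\Gamma$ gives a law allowed in the theorem.

*Step 5: neighboring hypotheses are close.* Let $\mathbb P_\omega$ be the law of the data after averaging over $\Gamma$. Let $O_v^*$ be the first $T$ rows of $O_{v1}$. Define $\mathcal O_v$ to consist of $O_{v1}$ and, for each row $i$ with level $u$, the matrix
$$\Upsilon_{vi}+\omega_i\beta_u\theta_vO_v^*\quad(u\le v),\qquad\Upsilon_{vi}+\omega_i\beta_uO_v^*L_v\quad(u>v).$$
The data are a fixed function of the independent objects $\mathcal O_0,\dots,\mathcal O_J$.

Change one coordinate $\omega_i$, with $i\in I_u$, and let $\delta_v$ be the resulting total variation distance for $\mathcal O_v$. Since $O_v^*$ is part of $\mathcal O_v$, we can subtract the shifts in all other rows. We may therefore take the other coordinates of $\omega$ to be zero.

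Iterating (9) gives $O_v^*=\Lambda_{v\ell}O_{v\ell}$ for $1\le\ell\le v+1$, where $\Lambda_{v\ell}$ depends only on $\Xi_{v1},\dots,\Xi_{v,\ell-1}$. Moreover,
$$\mathbb E\|\Lambda_{v\ell}\|_F^2=T\prod_{j<\ell}(1+\epsilon_{vj}^2)\le2T.\tag{10}$$

If $v<u$, condition on everything except $\Upsilon_{vi}$. The two laws are then Gaussian shifts of one another. Using (10) with $\ell=v+1$, and then (7),
$$\delta_v\le\frac{\beta_u}{2\epsilon_{vu}}\mathbb E\|O_v^*L_v\|_F\le\frac{\beta_u}{2\epsilon_{vu}}(8T\lambda_{v+1})^{1/2}\le c\,c_0\,4^{-(u-v)}.$$

If $v\ge u$, condition on the $\Xi_{v\ell}$ with $\ell<u$, the $\Gamma_{v\ell}$ with $\ell>u$, and the $\Upsilon_{vj}$ with $u(j)>u$. The rows of $O_{v,u+1}$ are then iid $\mathcal N(0,P_{v,u+1})$, so (9) has the form of $\mathcal H$ in Lemma 2. The matrix $O_{v1}$ and all lower-level noise matrices are now fixed functions of $O_{vu}$.

Consequently $\mathcal O_v$ is one and the same function of $\mathcal H$ when $\omega_i=0$, and of $(I+\Theta)\mathcal H$ when $\omega_i=1$. The only nonzero block of $\Theta$ is $\beta_u\theta_v\Lambda_{vu}$. Lemma 2, with (7), (8) and (10), gives
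$$\delta_v\le2\epsilon_{vu}^{-2}d_u^{1/2}\beta_u\theta_v(2T)^{1/2}\le c\,c_0\,2^{-(v-u)}.$$

Choose $c_0$ so that $\sum_v\delta_v\le1/10$. By Lemma 3 and (6), the squared error is at least $c\mathcal R$ with probability at least $5/16$, averaged over $(\omega,\Gamma)$. Discarding the $\Gamma$ that are not good costs less than $1/16$. Some $\omega$ and some good $\Gamma$ therefore give probability at least $1/4$. ∎

### A.2 Upper bounds

**Lemma 4.** *Assume Condition 1, allowing the diagonal entries of $\Psi$ to lie in $[1,2]$. Let $(U,D)$ be feasible in (2), with value $\kappa^{1/2}>0$. Put $H=\sum_tG_tUD^{1/2}X_t'$, where the sum is over $\tau$ fixed dates. With probability at least $1-c/(\tau\kappa)$, the matrix $H$ is invertible and $\|H^{-1}\|_2\le2/(\tau\kappa^{1/2})$.*

*Proof.* We have $\mathbb EH=\tau\kappa^{1/2}I_m$. In each entry, the part quadratic in the $G_t$ has variance at most $2\tau\|UD^{1/2}\Psi^{1/2}\|_F^2\le4\tau$. Conditioning on $\{V_t\}$ shows that the other part has second moment at most $K\tau$. Apply Markov's inequality to $\|H-\mathbb EH\|_F^2$. ∎

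**Lemma 5.** *Let $x_j$ be independent random vectors with $|x_j|\le1$. Put $\widehat\Omega=\Omega_1+\sum_jx_jx_j'$, with $\Omega_1\succeq I$ fixed, and $\Omega=\mathbb E\widehat\Omega$. If $\widehat Z$ minimizes $\operatorname{tr}(Z\widehat\Omega Z')$ over a fixed affine set $\mathcal A$, then*
$$\mathbb E\operatorname{tr}(\widehat Z\Omega\widehat Z')\le9\min_{Z\in\mathcal A}\operatorname{tr}(Z\Omega Z').$$

*Proof.* Let $Z^j$ be the minimizer with $x_j$ omitted, and put $\delta=Z^j-\widehat Z$. The two first-order conditions give
$$\|\delta\|_F^2\le\operatorname{tr}\{\delta(\widehat\Omega-x_jx_j')\delta'\}=(\widehat Zx_j)'(\delta x_j).$$
Thus $\|\delta\|_F\le|\widehat Zx_j|$. Let $x_j^*$ be an independent copy of $x_j$. Then $|\widehat Zx_j^*|\le|Z^jx_j^*|+|\widehat Zx_j|$, and $|Z^jx_j^*|$ has the law of $|Z^jx_j|\le2|\widehat Zx_j|$. Therefore $\mathbb E|\widehat Zx_j^*|^2\le9\mathbb E|\widehat Zx_j|^2$.

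Summing over $j$ bounds the left side of the claim by $9\mathbb E\operatorname{tr}(\widehat Z\widehat\Omega\widehat Z')$. Minimality of $\widehat Z$ finishes the proof. ∎

**Proof of Theorem 3.** Let $\mathcal E_0$ be the event $\sum_{t\le T_0}f_tf_t'\succeq T_0I/2$. The sum has mean at least $T_0I$, and its entries have variances at most $2K^2T_0$. Hence $\mathbb P(\mathcal E_0^c)\le c/T$.

Given $f_1,\dots,f_{T_0}$, the stacked later factors have covariance at most $KI$ and a mean of squared length at most $K|f_{T_0}|^2$. Their conditional second moment matrix is thus at most $\eta I$, where $\eta=K(1+|f_{T_0}|^2)$ and $\mathbb E\eta\le c$.

Fix a group $\mathcal I_g$ of size $n$. Put $\bar\sigma=2^{-g}\sigma_1$ and $\kappa=\kappa_{nT}$, and let $(U,D)$ attain (2). Let $\mathcal F$ be generated by all $(G_t,V_t)$ and by $f_1,\dots,f_{T_0}$. Define
$$\Omega=\mathbb E(\widehat\Omega\mid\mathcal F),\qquad\Omega_0=\sum_{i\in\mathcal I_g}D^{1/2}\big(\Sigma_i+\sigma_i^{-1}|r_i|^2CC'\big)D^{1/2}.$$

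*Step 1: the error.* Estimate (4) equals $\sigma_i^{1/2}\sum_{t>T_0}\widehat Z_ty_{it}$, where the stack $\widehat Z$ minimizes $\operatorname{tr}(Z\widehat\Omega Z')$ subject to $\sum_{t>T_0}Z_t\bar X_t'=I_m$. Its error is $\sum_{t>T_0}\widehat Z_tD^{1/2}W_{t,i\cdot}'$, and projection cannot increase it. Let $\ell_g$ be the total squared error of the group. Whenever the constraint is feasible,
$$\mathbb E(\ell_g\mid\mathcal F,E_1,\dots,E_{T_0})\le\bar\sigma\eta\operatorname{tr}(\widehat Z\Omega_0\widehat Z').\tag{11}$$

*Step 2: comparing $\Omega_0$ with $\Omega$.* A Gaussian vector $y$, with any mean, satisfies $\mathbb E\{(z'y)^2|y|^2\}\le3\mathbb E(z'y)^2\,\mathbb E|y|^2$. By Cauchy–Schwarz,
$$\mathbb E\frac{(z'y)^2}{1+|y|^2}\ge\frac{\mathbb E(z'y)^2}{1+3\mathbb E|y|^2}.$$
For $t\le T_0$, the vector $y_{it}$ is Gaussian given $\mathcal F$. It satisfies $\mathbb E(|y_{it}|^2\mid\mathcal F)\le cb_t$, where $b_t=1+\|\bar X_t\|_F^2+|f_t|^2$. Also $\sigma_i^{-1}(a_i'\bar X_tz)^2\le K|\bar X_tz|^2$, which is controlled by the $\bar X_t'\bar X_t$ term of $\widehat\Omega$. Hence
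$$\sum_{t\le T_0}\frac{\zeta_t}{b_t}\le c\,z'\Omega z,\qquad\zeta_t=\sum_{i\in\mathcal I_g}\big\{z'D^{1/2}\Sigma_iD^{1/2}z+\sigma_i^{-1}(r_i'F_tC'D^{1/2}z)^2\big\}.$$
Always $\zeta_t\le(1+|f_t|^2)z'\Omega_0z$, and on $\mathcal E_0$ we have $\sum_t\zeta_t\ge T_0z'\Omega_0z/2$. Since $(\sum\zeta_t)^2\le(\sum\zeta_t/b_t)(\sum b_t\zeta_t)$, on $\mathcal E_0$,
$$T\Omega_0\preceq c\,\xi\Omega,\qquad\xi=T_0^{-1}\sum_{t\le T_0}b_t(1+|f_t|^2),\qquad\mathbb E\xi\le c.\tag{12}$$

*Step 3: a feasible comparison.* Apply Lemma 4 to the dates $t>T_0$, and call its event $\mathcal E_1$. On $\mathcal E_1$, the matrices $H^{-1}G_tU$ satisfy the constraint. Lemma 5, applied given $\mathcal F$, yields
$$1_{\mathcal E_1}\mathbb E\{\operatorname{tr}(\widehat Z\Omega\widehat Z')\mid\mathcal F\}\le\frac c{T^2\kappa}\sum_{t>T_0}\operatorname{tr}(G_tU\Omega U'G_t').\tag{13}$$
These $G_t$ are independent of $(\xi,\Omega)$. Moreover,
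$$\operatorname{tr}(U\Omega U')\le\|U\|_F^2+\operatorname{tr}(\Omega-I)\le2nT.$$
Off $\mathcal E_1$, projection ensures $\ell_g\le4Kn\bar\sigma$, and $\mathbb P(\mathcal E_1^c)\le c/(T\kappa)$. Combining this with (11)–(13),
$$\mathbb E(1_{\mathcal E_0}\ell_g/\eta)\le c\,\bar\sigma\varphi(n)/T.$$

*Step 4: summing over groups.* Put $n(s)=\#\{i:\sigma_i>s\}$ and $\varphi(0)=0$. For $s\in(2^{-g-2}\sigma_1,2^{-g-1}\sigma_1]$, we have $n(s)\ge|\mathcal I_g|$. Therefore
$$\sum_g2^{-g}\sigma_1\varphi(|\mathcal I_g|)\le4\int_0^\infty\varphi\{n(s)\}\,ds=4T\mathcal R.$$
Thus $\mathbb E(1_{\mathcal E_0}\|\check A-A\|_F^2/\eta)\le c\mathcal R$. Apply Markov's inequality to this variable at level $x^{1/2}\mathcal R$, and to $\eta$ at level $x^{1/2}$. ∎

**Proof of Theorem 4.** We have $\widetilde A-A=\sum_tW_tZ_t'$. Both $p^{-1}\mathbb E(E_1'E_1)$ and $K^{-1}CC'$ lie in $\mathcal S$. Conditions 2 and 4 give
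$$\mathbb E\big(\|\widetilde A-A\|_F^2\mid\{G_t,V_t\}\big)\le\operatorname{tr}\{Z\,\mathbb E(E_1'E_1)Z'\}+K\|R\|_F^2\operatorname{tr}(ZCC'Z')\le c\,p\,\nu(Z)^2.$$

Take $(U,D)$ attaining (2) for $N=T$, and apply Lemma 4 to all dates. On its event, the matrices $H^{-1}G_tUD^{1/2}$ are feasible. Hence $\nu(Z)\le\|H^{-1}\|_2\|GU\|_2$, where $G$ stacks the $G_t$. The Chevet–Gordon inequality (Halko et al., 2011, Proposition 10.1) gives
$$\mathbb E\|GU\|_2\le(mT)^{1/2}\|U\|_2+\|U\|_F\le2(mT)^{1/2}.$$
The expectation of $\|\widetilde A-A\|_F$ on this event is therefore at most $c\{p/(T\kappa_T)\}^{1/2}$. Markov's inequality proves the upper bound.

For the lower bound, use Theorem 2 with $\sigma=(p,0,\dots,0)$ and no latent term. Then $\mathcal R=p/(T\kappa_T)$. Rotate the rows so that the first coordinate vector becomes $p^{-1/2}1_p$. The resulting noise satisfies Condition 4. Adding any fixed, independent latent term preserves the bound. ∎

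**Proof of Remark 2.** Take $R=0$, $V_t=\xi_t1_q'$ and $E_t=e_t1_q'$, with independent $\xi_t\sim\mathcal N(0,I_m)$ and $e_t\sim\mathcal N\{0,\operatorname{diag}(\sigma)\}$. By Chebyshev's inequality, with probability tending to one as $T\to\infty$,
$$\sum_tX_t1_q1_q'X_t'\succeq q^2TI_m/2,\qquad\sum_tX_tX_t'\preceq3qTI_m.$$
Given such a design, the rows of the least squares error are independent and centered normal, with covariances at least $\sigma_iI_m/(18T)$. The Paley–Zygmund inequality gives squared error at least $c\sum_i\sigma_i/T$ with probability bounded away from zero. ∎

**Proof of Remark 3.** Write $X_t=G_t\Psi_*^{1/2}$, and let $(U,D)$ attain $\kappa_\infty(\Psi_*)\ge\kappa_\infty(\Psi)$. Projecting the columns of $U$ on the range of $\Psi_*$ preserves optimality and makes $Z_t=G_tUD^{1/2}$ observable. Use the estimator $(\sum_tY_tZ_t')(\sum_tX_tZ_t')^{-1}$. Independence gives
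$$\mathbb E\Big\|\sum_tW_tZ_t'\Big\|_F^2\le m\sum_t\mathbb E\|W_tD^{1/2}\|_F^2\le cT\sum_i\sigma_i,$$
and Lemma 4 bounds the inverse. ∎
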